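\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\p}{{\bf p}}
\newcommand{\q}{{\bf q}}
\newcommand{\m}{{\bf m}}
\newcommand{\x}{{\bf x}}
\newcommand{\y}{{\bf y}}
\newcommand{\one}{{\bf 1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Vo}{V_{\rm w/o}}
\newcommand{\Vw}{V_{\rm with}}
\newcommand{\C}{{\cal C}_n}
\newcommand{\head}[1]{\bigskip\noindent{\bf #1}\par\medskip}
\newcommand{\stm}[1]{\medskip\noindent{\bf #1}}
\begin{document}

\title{How much is gained by not replacing: the optimal finite population correction for inclusion probabilities up to one half}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In simple random sampling, not replacing multiplies the variance of the sample mean by $(N-n)/(N-1)$. We ask for the corresponding factor when every draw has a prescribed unequal distribution $\p$. This is the smallest $\rho$ for which some scheme without replacement makes the variance of the Horvitz--Thompson estimator at most $\rho$ times its variance with replacement, for all population values. When the inclusion probabilities are at most $1/2$, we show that the factor is exactly $(M-n)/(M-1)$, and we construct schemes attaining it. Here $M=1/\min_u p_u$ unless a certain polygon inequality fails, in which case $M$ solves an explicit equation. The constant $1/2$ cannot be increased. The formula nevertheless holds for every feasible $\p$ when $n=2$, and for $n\le N-3$ it is always correct to within a factor $(N-n)/(N-n-2)$.
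\end{abstract}

\head{1. Introduction.}

The classical comparison of sampling with and without replacement has two parts. When $n$ of $N$ equally likely individuals are drawn, it is better not to replace, and the variance falls by the finite population correction $(N-n)/(N-1)$.

Naiman and Torcaso \cite{NT} examine the first part when every draw has the same unequal distribution $\p$ and the mean is estimated by inverse probability weighting \cite{HH,HT}. They study schemes whose bivariate probabilities are affine in $p_u+p_v$. These beat sampling with replacement in a neighborhood of the uniform distribution, and can lose to it elsewhere. They ask for other families of schemes for which an explicit comparison can be made.

Several schemes are known never to lose, for any feasible $\p$. This was proved for Sampford's scheme by Gabler \cite{G81}, for Chao's by Sengupta \cite{Sen}, for conditional Poisson sampling by Qualit\'e \cite{Q}, and for pivotal sampling by Chauvet and Ruiz-Gazen \cite{CR}. General sufficient conditions appear in \cite{G84}. These results leave the second part of the comparison open. How much can be gained by not replacing, and which scheme gains the most?

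Let $p_1\ge\cdots\ge p_N>0$ and $np_1\le1$. Write $\rho_n(\p)$ for the smallest factor by which a scheme without replacement can be guaranteed to multiply the variance, whatever the population values. Let $\tau^*$ be the largest $\tau\in[0,p_N]$ for which
\begin{equation}\label{polygon}
\sqrt{p_1(p_1-\tau)}\ \le\ \sum_{u=2}^N\sqrt{p_u(p_u-\tau)}.
\end{equation}
Our main result is that
\begin{equation}\label{main}
\rho_n(\p)=\frac{1-n\tau^*}{1-\tau^*}\qquad\mbox{whenever } np_1\le\frac12 .
\end{equation}
This is the classical correction with $N$ replaced by $1/\tau^*$. It requires neither a large sample nor a bound on $p_1/p_N$. The right side is a lower bound for every $\p$, and the constant $1/2$ cannot be increased. We also prove the formula for many vectors with larger inclusion probabilities, and bound its error for all $\p$ when $n\le N-3$.

The closest result that we know comes from the theory of Markov chains. Frigessi, Hwang and Younes \cite{FHY} show that the least possible second eigenvalue of a chain reversible with respect to $\p$ is $-p_N/(1-p_N)$. In sampling terms, this solves the problem for two draws when an individual is allowed to repeat. Forbidding repeats leads to (\ref{polygon}). The main difficulty, however, is to pass from two draws to $n$, since a bivariate distribution need not come from any sample of $n$ distinct individuals (see \cite{Sinha} and \cite[Section 5]{NT}).

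Other work varies the estimator as well. When $n$ divides $N$, the strategy of Rao, Hartley and Cochran \cite{RHC} achieves $(N-n)/(N-1)$, but it uses a different estimator and its inclusion probabilities are in general not $np_u$. Minimax problems in which both design and estimator are chosen are treated in \cite{CL,AL}. As in \cite{NT}, we keep the marginals fixed.

Our schemes select a few individuals for special treatment and complete the sample by simple random sampling. This idea goes back to Midzuno \cite{Mid}, whose scheme with one special draw has the affine form studied in \cite{NT}. To reach the optimum, the number of special individuals in the sample has to be random, with a precisely chosen variance. When one probability is much larger than the others, we also remove a random set of individuals before sampling.

Section 2 turns the comparison into a matrix inequality, and Section 3 gives a family of matrices satisfying it. Section 4 contains the main results. In Section 5 we show that suitable members of the family are bivariate distributions of samples of size $n$. Section 6 explains how to draw these samples, and Section 7 lists what remains open. One auxiliary proof is placed in an appendix.

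\head{2. Preliminaries}

Throughout, $2\le n<N$, and $\p$ is a probability vector with $p_1\ge\cdots\ge p_N>0$ and $np_1\le1$. Vectors are columns, $D_{\p}$ is the diagonal matrix with diagonal $\p$, and $F\preceq G$ means that $G-F$ is positive semidefinite.

A \emph{scheme} is an exchangeable sequence $I_1,\ldots,I_n$ of distinct individuals, each with distribution $\p$. Equivalently, it is a random set $S$ of size $n$ with $P[u\in S]=np_u$, listed in random order. Every fixed-size design with these inclusion probabilities is therefore included. The bivariate distribution $\delta_{uv}=P[I_1=u,I_2=v]$ is symmetric, has zero diagonal, and satisfies $\delta\one=\p$.

Given population values $\x$, put $y_u=x_u/(Np_u)$. The Horvitz--Thompson estimator of the population mean is $\hat\mu=\frac1n\sum_i y_{I_i}$. Its variances under independent draws and under a scheme are
$$
\Vw=\frac1n\,\y^t(D_{\p}-\p\p^t)\y,\qquad
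\Vo=\Vw-\frac{n-1}{n}\,\y^t(\p\p^t-\delta)\y .
$$
We say that a scheme \emph{achieves the factor} $\rho\ge0$ if $\Vo\le\rho\Vw$ for every $\x$. Define
$$
c_n(\tau)=\frac{1-n\tau}{1-\tau},\qquad 0\le\tau\le 1/n,
$$
which decreases from 1 to 0.

\stm{Proposition 1.} A scheme achieves the factor $c_n(\tau)$ if and only if the matrix
\begin{equation}\label{Gamma}
\Gamma=\p\p^t-\tau D_{\p}-(1-\tau)\delta
\end{equation}
is positive semidefinite.

\stm{Proof.} The variance formulas give $c_n(\tau)\Vw-\Vo=\frac{n-1}{n(1-\tau)}\,\y^t\Gamma\y$. $\Box$

\medskip
For $\tau=0$ this is, after rescaling, the criterion of \cite{NT}. We use the following known result for that case.

\stm{Lemma 1} (\cite{G81,CR}). Let $k\ge2$, and let $\q$ be a probability vector with more than $k$ entries, all at most $1/k$. There is a scheme with $k$ draws and marginal $\q$ whose bivariate distribution $\beta$ satisfies $\beta\preceq\q\q^t$.

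\medskip
Sampford sampling and pivotal sampling both have this property when $0<kq_u<1$ for all $u$. The boundary cases follow by taking limits. By Lemma 1 and compactness, there is a smallest achievable factor $\rho_n(\p)$, and it lies in $[0,1]$.

\head{3. A Class of Bivariate Distributions}

In this section and in Section 5, $\p$ is not uniform and $0<\tau\le p_N$. Put
$$
M=\frac1\tau,\qquad m_u=Mp_u,\qquad a_u=m_u-1\ge0,\qquad A=\sum_u a_u=M-N>0 .
$$
If the $m_u$ were integers, we could cut individual $u$ into $m_u$ pieces and draw $n$ of the $M$ pieces without replacement. This gives the factor $(M-n)/(M-1)=c_n(\tau)$, but it may select an individual twice. We want to do at least as well without repeats.

Call a symmetric matrix $K$ with zero diagonal \emph{admissible} if
$$
K\one=(M-1)\m\qquad\mbox{and}\qquad K\preceq \m\m^t-D_{\m}.
$$
For a set $S$, let $J_S$ have $(u,v)$ entry 1 when $u,v$ are distinct members of $S$, and 0 otherwise. Let $\C$ be the cone of nonnegative combinations of the $J_S$ with $|S|=n$.

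\stm{Lemma 2.} If $\C$ contains an admissible matrix, then some scheme achieves the factor $c_n(\tau)$.

\stm{Proof.} Write $K=\sum_S w_SJ_S$, and draw $S$ with probability proportional to $w_S$. The entries of $K$ sum to $M(M-1)$, so $\delta=K/(M(M-1))$. Hence $\delta\one=\p$, and $\Gamma=M^{-2}(\m\m^t-D_{\m}-K)\succeq0$. $\Box$

\medskip
The next result supplies admissible matrices. It has a free parameter $s$.

\stm{Proposition 2.} Fix $s\in[0,1]$, and let $\gamma_u\ge0$ solve
\begin{equation}\label{gamma}
\gamma_u(\gamma_u+s)=a_u(a_u+1).
\end{equation}
Put $G=\sum_u\gamma_u$ and $q_u=\gamma_u/G$. Suppose that $\beta$ is symmetric with zero diagonal, $\beta\one=\q$, and $\beta\preceq\q\q^t$. Then
\begin{equation}\label{K}
K_{uv}=m_um_v-\gamma_u\gamma_v+G(G+s)\beta_{uv},\qquad u\ne v,
\end{equation}
defines an admissible matrix.

\stm{Proof.} We have
$$
\m\m^t-D_{\m}-K=G(G+s)(\q\q^t-\beta)+sG(D_{\q}-\q\q^t),
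$$
by (\ref{K}) off the diagonal and by (\ref{gamma}) on it. Both terms on the right are positive semidefinite and have zero row sums. $\Box$

\medskip
For $s=1$ we have $\gamma_u=a_u$ and $q_u=a_u/A$, and (\ref{K}) becomes
\begin{equation}\label{K1}
K_{uv}=1+a_u+a_v+A(A+1)\beta_{uv}.
\end{equation}
This is an affine function of $p_u+p_v$, as in \cite{NT}, plus one correction term.

\head{4. Main results}

Inequality (\ref{polygon}) holds at $\tau=0$ because $p_1\le1/2$. Thus $\tau^*$ is well defined, and it is positive if $p_1<1/2$. Either $\tau^*=p_N$, or (\ref{polygon}) is an equality at $\tau^*$.

We begin with the lower bound. Its proof uses the familiar connection between closed polygons and Gram matrices with zero row sums (compare \cite{DP}).

\stm{Theorem 1.} For every $\p$ with $np_1\le1$ we have $\rho_n(\p)\ge c_n(\tau^*)$, with equality if $n=2$. Moreover, if an unbiased estimator of the mean, linear or not, has variance at most $\rho\Vw$ for all $\x$ under some scheme, then $\rho\ge c_n(p_N)$.

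\stm{Proof.} Write $\rho_n(\p)=c_n(\tau)$ and take a scheme achieving it. By Proposition 1, $\Gamma$ is the Gram matrix of vectors $g_1,\ldots,g_N$. Since $\delta$ has zero diagonal and $\Gamma\one=0$,
\begin{equation}\label{gram}
|g_u|^2=p_u(p_u-\tau),\qquad \sum_u g_u=0 .
\end{equation}
The first relation gives $\tau\le p_N$. The second gives (\ref{polygon}) by the triangle inequality. Hence $\tau\le\tau^*$.

Now let $n=2$ and $\tau=\tau^*$. By (\ref{polygon}), the largest of the lengths $\sqrt{p_u(p_u-\tau)}$ is at most the sum of the others. They are therefore the sides of a closed, possibly degenerate, plane polygon, which provides vectors satisfying (\ref{gram}). For $u\ne v$ put
$$
\delta_{uv}=\frac{p_up_v-\langle g_u,g_v\rangle}{1-\tau}.
$$
These numbers are nonnegative because $|g_u|\le p_u$, and row $u$ sums to $p_u$. They define a scheme with two draws whose matrix $\Gamma$ is the Gram matrix of the $g_u$.

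For the last statement, taking $\x=0$ shows that the estimator vanishes almost surely when all observed values are zero. Now let $x_N=N$ and let the other values be zero. The estimator has mean 1 and vanishes outside an event of probability $np_N$. By the Cauchy--Schwarz inequality its variance is at least $1/(np_N)-1$. On the other hand, $\Vw=(1/p_N-1)/n$. The ratio is $c_n(p_N)$. $\Box$

\stm{Theorem 2.} If $np_1\le1/2$, then
$$
\rho_n(\p)=\frac{1-n\tau^*}{1-\tau^*}.
$$

\stm{Proof.} By Theorem 1 we need only achieve this factor, and only for $n\ge3$. For uniform $\p$, simple random sampling does so. Otherwise take $\tau=\tau^*>0$ in Section 3. The hypothesis becomes $M\ge2nm_1$. In Section 5 we find an admissible matrix in $\C$ in each of three cases:
\begin{itemize}
\item if $A\ge3a_1$, by Proposition 3, since then $k\ge3$ and $(k-1)/(k+1)\ge1/2$;
\item if $2a_1\le A<3a_1$, by Proposition 4;
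\item if $A<2a_1$, by Proposition 5.
\end{itemize}
Lemma 2 completes the proof. $\Box$

\medskip
The matrix $\Gamma$ does not involve $n$. Consequently, for $2\le n'\le n$, the first $n'$ draws of such a scheme are optimal for sample size $n'$. When $\tau^*=p_N$, Theorem 1 shows in addition that no change of unbiased estimator can improve the factor.

Much larger inclusion probabilities are allowed when the excess over $p_N$ is shared by many individuals.

\stm{Theorem 3.} Let $\p$ be nonuniform, and put $k=\lfloor(1-Np_N)/(p_1-p_N)\rfloor$. Suppose that $k\ge n$, or that $np_N\le1/2$ and $np_1\le(k-1)/(k+1)$. Then $\tau^*=p_N$ and
$$
\rho_n(\p)=\frac{1-np_N}{1-p_N}.
$$

\stm{Proof.} Proposition 3 with $\tau=p_N$ and Lemma 2 give $\rho_n(\p)\le c_n(p_N)$. Theorem 1 gives $\rho_n(\p)\ge c_n(\tau^*)\ge c_n(p_N)$. $\Box$

\medskip
Without such an assumption, the constant in Theorem 2 is the best one.

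\stm{Theorem 4.} Let $n\ge3$ and $\frac1{2(n-1)}<\theta\le\frac1n$. Put $\p=(\theta,\theta,\epsilon,\ldots,\epsilon)$, where $\epsilon=(1-2\theta)/(N-2)$. Then $\rho_n(\p)>c_n(\tau^*)$ for all large $N$. In particular, Theorem 2 is false if $1/2$ is replaced by any larger constant.

\stm{Proof.} For large $N$ we have $\epsilon<\theta$ and $\tau^*=\epsilon$. Suppose that a scheme achieves $c_n(\epsilon)$. By (\ref{gram}), $g_u=0$ for $u\ge3$ and $g_2=-g_1$. Hence
\begin{equation}\label{forced}
\delta_{12}=\frac{\theta(2\theta-\epsilon)}{1-\epsilon}.
\end{equation}
But $n(n-1)\delta_{12}=P[1,2\in S]\le n\theta$, so $(n-1)(2\theta-\epsilon)\le1-\epsilon$. This fails for small $\epsilon$. The last statement follows because $n/(2(n-1))\to1/2$. $\Box$

\medskip
Formula (\ref{forced}) also applies when $n\theta\le1/2$, where the bound is attained. For $n\ge3$ and large $N$, it forces $P[1,2\in S]>P[1\in S]P[2\in S]$ in every optimal scheme. Thus no scheme with nonpositively correlated inclusion indicators is optimal for these vectors. This rules out Sampford, conditional Poisson and pivotal sampling.

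Even when the formula fails, it is close to the truth if $N-n$ is large.

\stm{Theorem 5.} If $n\le N-3$, then for every $\p$ with $np_1\le1$,
$$
c_n(\tau^*)\le\rho_n(\p)\le(1-np_N)\,\frac{N-n}{N-n-2}\le c_n(\tau^*)\,\frac{N-n}{N-n-2}.
$$

\stm{Proof.} Only the middle inequality needs proof. Put $L=\lfloor(N-n)/(1-np_N)\rfloor$ and $t=1-(N-n)/L$. Then $N-n\le L\le N$ and $0\le t\le np_N$. The numbers $e_u=(np_u-t)/(1-t)$ lie in $[0,1]$ and sum to $N-L$.

There is a random set $H$ of size $N-L$ with inclusion probabilities $e_u$ such that ${\rm Var}(\sum_{u\in H}y_u)\le\sum_u e_uy_u^2$ for all $\y$. This follows from Lemma 1 if $N-L\ge2$, and is immediate otherwise. Let $S$ consist of $H$ and a simple random sample of $tL$ of the other $L$ individuals. Then $|S|=n$ and $P[u\in S]=e_u+t(1-e_u)=np_u$. Conditioning on $H$ gives
\begin{align*}
{\rm Var}\Big(\sum_{u\in S}y_u\Big)&\le(1-t)^2\sum_u e_uy_u^2+\frac{L}{L-1}\,t(1-t)\sum_u(1-e_u)y_u^2\\
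&\le\frac{N-n}{L-1}\sum_u np_uy_u^2 .
\end{align*}
We may center $\y$ so that $\p^t\y=0$, and then the last sum is $n^2\Vw$. Finally, $L-1\ge(N-n-2)/(1-np_N)$. $\Box$

\medskip
A common practice is to compute the with-replacement variance estimator
$$
\hat V=\frac1{n(n-1)}\sum_{i=1}^n(y_{I_i}-\hat\mu)^2
$$
and multiply it by $1-f$, often with $f=n/N$. We can now say which values of $f$ are safe.

\stm{Corollary 1.} Let $0\le f\le1$. If some scheme satisfies $(1-f)\E\hat V\ge\Vo$ for all $\x$, then $f\le n\tau^*$. The converse holds if $n=2$, if $np_1\le1/2$, or under the hypotheses of Theorem 3. In particular, for nonuniform $\p$ and any scheme, the choice $f=n/N$ is biased downward for some $\x$.

\stm{Proof.} We have $\E\hat V=(n\Vw-\Vo)/(n-1)$. The stated inequality is therefore equivalent to $\Vo\le c_n(f/n)\Vw$. Apply Theorems 1--3, and note that $\tau^*\le p_N<1/N$ for nonuniform $\p$. $\Box$

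\stm{Example.} Let $n=2$ and $\p=(.415,.25,.25,.085)$. In \cite{NT}, population values are given for which the affine scheme has variance $.485$, against $.450$ with replacement. Here $\tau^*=.085$, and the proof of Theorem 1 yields
$$
\delta=\frac1{36600}\left[\begin{array}{cccc}
0&6889&6889&1411\\ 6889&0&1411&850\\ 6889&1411&0&850\\ 1411&850&850&0
\end{array}\right].
$$
This scheme achieves the factor $.83/.915\approx.907$, and no scheme achieves less.

\head{5. Optimal Sampling Without Replacement Schemes}

We keep the notation of Section 3 and write
$$
\kappa=\frac{n(n-1)}{M(M-1)}.
$$
In each case we express an admissible matrix as an average of matrices with only a few types of individuals, and show that each of these lies in $\C$. All of these matrices are symmetric with zero diagonal, so we specify only their off-diagonal entries.

\stm{Proposition 3.} Put $k=\lfloor A/a_1\rfloor$. Suppose that $k\ge n$, or that $M\ge2n$ and $np_1\le(k-1)/(k+1)$. Then $\C$ contains an admissible matrix.

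\stm{Proof.} In both cases $2\le k<N$. Use Lemma 1 with $q_u=a_u/A$ to draw a set $H$ of size $k$, with bivariate distribution $\beta$. The admissible matrix (\ref{K1}) is the expectation of
$$
K^H_{uv}=1+\frac Ak\big(1_H(u)+1_H(v)\big)+\frac{A(A+1)}{k(k-1)}\,1_H(u)1_H(v).
$$
Fix $H$. Put $X=k+A$ and $L=N-k$, so that $X+L=M$. Off the diagonal, $K^H$ is constant on each of the blocks $H\times H$, $H\times H^c$ and $H^c\times H^c$. Its sums over these blocks are $X(X-1)$, $XL$ and $L(L-1)$.

Put $r_-=\max(0,n-L)$ and $r_+=\min(k,n)$. Suppose that there is a random integer $R\in[r_-,r_+]$ with mean and variance
\begin{equation}\label{moments}
\nu=\frac{nX}{M},\qquad \omega=\frac{nXL(M-n)}{M^2(M-1)}.
\end{equation}
As for a hypergeometric variable, these two moments give
$$
\E R(R-1)=\kappa X(X-1),\quad \E R(n-R)=\kappa XL,\quad \E(n-R)(n-R-1)=\kappa L(L-1).
$$
Let $S$ consist of independent simple random samples of size $R$ from $H$ and of size $n-R$ from $H^c$. Comparing block sums gives $\E J_S=\kappa K^H$, so $K^H\in\C$.

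It remains to find $R$. If $X\ge n-1$, the numbers
\begin{equation}\label{hyper}
\binom Xr\binom L{n-r}\Big/\binom Mn,\qquad r_-\le r\le n,
\end{equation}
are nonnegative even when $X$ is not an integer. By Vandermonde's identity they form a distribution with the moments (\ref{moments}). This settles the case $k\ge n$.

Now let $k<n$, so that $r_+=k$ and the second hypothesis holds. It suffices to show that
\begin{equation}\label{range}
\{\nu\}(1-\{\nu\})\le\omega\le(\nu-r_-)(k-\nu),
\end{equation}
where $\{\nu\}$ is the fractional part of $\nu$. Indeed, (\ref{range}) places $\nu$ in $[r_-,k]$. Its two bounds are then the variances of the distributions with mean $\nu$ on $\{\lfloor\nu\rfloor,\lceil\nu\rceil\}$ and on $\{r_-,k\}$, and a mixture of these has variance $\omega$.

If $X\ge n-1$, the lower bound holds because $\nu$ and $\omega$ are the moments of the integer-valued distribution (\ref{hyper}). If $X<n-1$, then $L>M/2$ and $M-n\ge M/2$, so $\omega\ge\nu/4$. This suffices when $\nu\ge1$. When $\nu<1$, use $\omega-\nu(1-\nu)=\kappa X(X-1)\ge0$.

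For the upper bound, note that $na_1=np_1M-n\le np_1(M-n)$ and $A<(k+1)a_1$. Hence
$$
nA\le(k-1)(M-n)\le k(M-n-1),
$$
where the last step uses $k<n\le M-n$. The two possible values of $r_-$ are now covered by
\begin{align*}
\nu(k-\nu)-\omega&=\frac{\nu}{M-1}\big[(k-1)(M-n)-(n-1)A\big]\ge0,\\
(\nu-n+L)(k-\nu)-\omega&=\frac{L(M-n)}{M(M-1)}\big[k(M-n-1)-nA\big]\ge0 .\qquad\Box
\end{align*}

When $A/a_1$ lies between 2 and 3, rounding it down loses too much. We use instead three special individuals with unequal shares of $A$.

\stm{Proposition 4.} Suppose that $n\ge3$, $M\ge2nm_1$ and $2a_1\le A<3a_1$. Then $\C$ contains an admissible matrix.

\stm{Proof.} We first choose distinct random individuals $U_1,U_2,U_3$ and constants $b_1,b_2,b_3$. Let $U_1=1$ and $b_1=a_1$, and put $A'=A-a_1$.
\begin{itemize}
\item If $a_2\le A'/2$, draw $(U_2,U_3)$ from $\{2,\ldots,N\}$ by Lemma 1, with marginal $a_u/A'$. Put $b_2=b_3=A'/2$.
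\item Otherwise put $U_2=2$, $b_2=a_2$ and $b_3=A'-a_2$. Let $U_3=u$ with probability $a_u/b_3$ for $u\ge3$, or let $U_3=3$ if $b_3=0$.
\end{itemize}
In both cases $0\le b_i\le a_1\le A/2$, $\sum_ib_i=A$, and $\sum_i b_iP[U_i=u]=a_u$. Also ${\rm Cov}(y_{U_i},y_{U_j})\le0$ for $i\ne j$ and every $\y$.

Below, $\{i,j,l\}=\{1,2,3\}$. Put $w_{ij}=\frac12-b_l/A\ge0$. This is the only symmetric $3\times3$ matrix with zero diagonal and row sums $b_i/A$, so it is the bivariate distribution in Lemma 1 for that marginal. Let $\beta^U$ be the $N\times N$ matrix with entries $w_{ij}$ in positions $(U_i,U_j)$ and zeros elsewhere, and let $\beta=\E\beta^U$. With $q_u=a_u/A$ and $\bar y_i=\E y_{U_i}$, we have $\beta\one=\q$ and
$$
\y^t\beta\y\le\sum_{i\ne j}w_{ij}\bar y_i\bar y_j\le\Big(\sum_i\frac{b_i}A\,\bar y_i\Big)^2=(\q^t\y)^2 .
$$
Thus (\ref{K1}) is admissible. It is the expectation of the matrix $K^U$ obtained from (\ref{K1}) on replacing $a_u$ by $\sum_ib_i1\{U_i=u\}$ and $\beta$ by $\beta^U$.

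Fix $U_1,U_2,U_3$, and call the other individuals \emph{ordinary}. Since
\begin{equation}\label{Nlarge}
N=M-A>2nm_1-3a_1\ge2n,
\end{equation}
there are at least $n$ of them. Put $z_i=1+b_i\le m_1$ and $X=z_1+z_2+z_3=A+3$. The entry of $K^U$ is 1 between two ordinary individuals, and $z_i$ between $U_i$ and an ordinary individual. The entries $k_{ij}$ between $U_i$ and $U_j$ are nonnegative and satisfy $k_{ij}+k_{il}=z_i(X-1)$. Therefore
$$
k_{ij}=\tfrac12(X-1)(X-2z_l),
$$
and the $z_i$ satisfy the triangle inequalities. It follows that
\begin{align*}
k_{ij}&\le\tfrac12\big[(z_i+z_j)^2-z_l^2\big]\le2z_iz_j\le2m_1z_i,\\
k_{ij}+k_{il}-k_{jl}&=\tfrac12(X-1)(4z_i-X)\le2z_i^2\le2m_1z_i .
\end{align*}
Put $\pi_i=nz_i/M\le1/2$ and $\pi_{ij}=\kappa k_{ij}$. Since $2m_1(n-1)\le M-1$, we obtain
\begin{equation}\label{triangle}
\pi_{ij}\le\pi_i,\qquad \pi_{ij}+\pi_{il}-\pi_{jl}\le\pi_i .
\end{equation}
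Let $\nu=\sum_i\pi_i\le3/2$. Because $n\ge3$ and $X\ge3$, we have $\sum_{i<j}\pi_{ij}=\kappa X(X-1)/2\ge2\nu^2/9$. Hence
$$
t_0:=1-\nu+\sum_{i<j}\pi_{ij}\ge\Big(1-\frac{2\nu}3\Big)\Big(1-\frac\nu3\Big)\ge0 .
$$

Put $t=\min(t_0,\pi_{12},\pi_{13},\pi_{23})$, and select a subset of $\{U_1,U_2,U_3\}$ with the following probabilities:
$$
\begin{array}{c|cccc}
\mbox{subset}&\{U_1,U_2,U_3\}&\{U_i,U_j\}&\{U_i\}&\emptyset\\ \hline
\mbox{probability}&t&\pi_{ij}-t&\pi_i-\pi_{ij}-\pi_{il}+t&t_0-t
\end{array}
$$
They sum to 1. If $t$ is one of the pair probabilities, the singleton probabilities are nonnegative by (\ref{triangle}). If $t=t_0$, they equal $1-\pi_j-\pi_l+\pi_{jl}\ge0$. The subset contains $U_i$ with probability $\pi_i$, and both $U_i$ and $U_j$ with probability $\pi_{ij}$.

Complete it to a set $S$ of size $n$ by a simple random sample of ordinary individuals. Then $\E J_S$ and $\kappa K^U$ agree in the positions $(U_i,U_j)$. In both matrices, row $U_i$ sums to $(n-1)\pi_i$ and all entries sum to $n(n-1)$. Both are invariant under permutations of the ordinary individuals. They are therefore equal, and $K^U\in\C$. $\Box$

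\medskip
If $A<2a_1$, there is no scheme with two draws and marginal $a_u/A$. We then use $s<1$ in Proposition 2, and remove some individuals at random. The next lemma limits the number removed.

\stm{Lemma 3.} Given finitely many $h_u\in[0,1/2]$, there are pairwise independent indicators $B_u$ with $\E B_u=h_u$ such that, with probability one,
$$
\sum_uB_u<2\sum_uh_u+2 .
$$

\stm{Proof.} See the Appendix.

\stm{Proposition 5.} Suppose that $n\ge3$, $M\ge2nm_1$, $A<2a_1$, and (\ref{polygon}) holds. Then $\C$ contains an admissible matrix.

\stm{Proof.} \emph{The matrix.} The quantity $\gamma_1-\sum_{u\ge2}\gamma_u$ is continuous in $s$. It is positive at $s=1$, and by (\ref{polygon}) it is nonpositive at $s=0$. Choose $s$ at which it vanishes, and write $\gamma=\gamma_1>0$. Then $G=2\gamma$ and $q_1=1/2$.

Put $\beta_{1u}=\beta_{u1}=q_u$ for $u\ge2$, with all other entries zero. Then $\beta\one=\q$ and
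$$
\y^t\beta\y=2y_1\sum_{u\ge2}q_uy_u\le\Big(\frac{y_1}2+\sum_{u\ge2}q_uy_u\Big)^2 .
$$
Thus (\ref{K}) is admissible.

Define $h_u=\gamma_u-a_u$ and $\ell_u=1-h_u=m_u-\gamma_u$. By (\ref{gamma}) we have $a_u\le\gamma_u\le\sqrt{a_u(a_u+1)}$, so $0\le h_u\le1/2$. As a function of $a_u>0$, the number $\gamma_u$ has derivative $(2a_u+1)/\sqrt{s^2+4a_u(a_u+1)}\ge1$. Hence $h_u\le h_1$, that is, $\ell_u\ge\ell_1$.

Using $\gamma(\gamma+s)=m_1a_1$, we can write (\ref{K}), for distinct $u,v\ge2$, as
\begin{equation}\label{K3}
K_{uv}=\ell_u\ell_v+\gamma_u\ell_v+\gamma_v\ell_u,\qquad
K_{1u}=m_1(\ell_u+\gamma_u)+m_1a_1\frac{\gamma_u}{\gamma}.
\end{equation}

\emph{The averaging.} Choose $j\ge2$ with probability $\gamma_j/\gamma$. Given $j$, apply Lemma 3 to the $h_u$ with $u\notin\{1,j\}$. Put $Z_u=1-B_u$ for these $u$, and $Z_j=\ell_j+\gamma$. For distinct $u,v\ge2$ define
$$
K'_{uv}=Z_uZ_v,\qquad K'_{1u}=m_1Z_u+m_1a_11\{u=j\}.
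$$
Pairwise independence and (\ref{K3}) give $\E K'=K$. We show that every value of $K'$ lies in $\C$.

Call $u\notin\{1,j\}$ \emph{ordinary} if $B_u=0$, and let $L$ be the number of ordinary individuals. Individuals with $B_u=1$ have zero rows in $K'$. Put $z=Z_j$ and $X=m_1+z$, and note that $m_1\le z\le\gamma+1$. The nonzero entries of $K'$ are as follows:
$$
\begin{array}{c|cccc}
\mbox{pair}&\mbox{two ordinary}&1\mbox{ and ordinary}&j\mbox{ and ordinary}&1\mbox{ and }j\\ \hline
\mbox{entry}&1&m_1&z&\alpha=m_1(X-1)
\end{array}
$$

\emph{Enough ordinary individuals remain.} We claim that
\begin{equation}\label{L}
L\ge(n-2)(X-1)\qquad\mbox{and}\qquad L\ge n .
\end{equation}
Put $h=\sum_{u\ge2}h_u=\gamma-(A-a_1)\le\gamma$. Then $N=M-a_1-\gamma+h$, and Lemma 3 gives
\begin{equation}\label{Lbound}
L>N-4-2h\ge(2n-1)m_1-2\gamma-3 .
\end{equation}
Since $X-1\le m_1+\gamma$, $\gamma\le m_1$ and $n\ge3$,
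$$
L-(n-2)(X-1)>(n+1)m_1-n\gamma-3\ge4m_1-3-3\gamma .
$$
This is positive, because $\gamma^2\le m_1(m_1-1)$ and
$$
(4m_1-3)^2-9m_1(m_1-1)=7m_1^2-15m_1+9>0 .
$$

For the second claim, suppose first that $\gamma\le1/2$. Then at most two individuals are removed. Inequality (\ref{Nlarge}) still holds, so $L\ge N-4\ge2n-3\ge n$. Suppose next that $\gamma>1/2$. Then $a_1(a_1+1)>1/4$, so $a_1>1/5$ and $2\gamma\le2\sqrt{a_1(a_1+1)}\le5a_1$. Now (\ref{Lbound}) gives $L>2n-4\ge n-1$. This proves (\ref{L}).

\emph{The decomposition.} Consider four kinds of samples: those containing both 1 and $j$, only 1, only $j$, and neither. Complete each to size $n$ by a simple random sample of ordinary individuals, which is possible since $L\ge n$. Give the four kinds total weights $\alpha$, $w_1$, $w_j$ and $w_0$, where
$$
w_1=\frac{m_1L-(n-2)\alpha}{n-1},\qquad w_j=\frac{zL-(n-2)\alpha}{n-1},
$$
$$
w_0=\frac{L(L-1)-(n-2)XL+(n-1)(n-2)\alpha}{n(n-1)} .
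$$
The resulting combination of the $J_S$ has entry $\alpha$ at $(1,j)$. Its entry between 1 and an ordinary individual is $[(n-2)\alpha+(n-1)w_1]/L=m_1$, and likewise the entry for $j$ is $z$. Its entry between two ordinary individuals is
$$
\frac{(n-2)(n-3)\alpha+(n-1)(n-2)(w_1+w_j)+n(n-1)w_0}{L(L-1)}=1 .
$$
The combination therefore equals $K'$.

By (\ref{L}) and $z\ge m_1$, we have $w_j\ge w_1\ge0$. Since $\alpha\ge X-1$, we also have
$$
n(n-1)w_0\ge(L-n+1)\big(L-(n-2)(X-1)\big)\ge0 .
$$
Hence $K'\in\C$, and so $K\in\C$. $\Box$

\head{6. Drawing the Samples}

None of the constructions requires a list of the $\binom Nn$ possible samples. For nonuniform $\p$, each ratio $(p_u-\tau)/(p_1-\tau)$ is nonincreasing in $\tau$. Thus (\ref{polygon}) holds exactly on $[0,\tau^*]$, and $\tau^*$ can be located by bisection. Lemma 1 can be implemented by the pivotal method \cite{DT}, in one pass through the population.

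In Propositions 3 and 4, the entries of every conditional matrix sum to $M(M-1)$. The scheme can therefore be run in the order of the proof: choose the special individuals, decide which of them enter the sample, and complete it by simple random sampling.

In Proposition 5, the entries of $K'$ sum to
$$
W=L(L-1)+2XL+2\alpha,
$$
which is random. By Lemma 2, the choice of $j$ and the $B_u$ must be reweighted in proportion to $W$. Since $2m_1\le X$ and $h\le m_1\le M/6$,
$$
W\le(L+X)^2\le(M+h)^2\le(7M/6)^2 .
$$
This gives the following procedure.
\begin{enumerate}
\item Generate $j$ and the $B_u$ as in the proof of Proposition 5.
\item Accept them with probability $W/(7M/6)^2$. Otherwise return to step 1.
\item Choose one of the four kinds of samples with probabilities proportional to $\alpha,w_1,w_j,w_0$, and complete it from the ordinary individuals.
\end{enumerate}
Since $\E W=M(M-1)$ and $M\ge7$, the expected number of passes is less than 2.

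\head{7. Conclusions.}

When no inclusion probability exceeds $1/2$, the best guaranteed gain from not replacing is that of simple random sampling from a population of size $1/\tau^*$. For unequal probabilities this effective size is larger than $N$. The usual correction therefore promises more than any scheme with the prescribed marginals can deliver for all population values.

For $n\ge3$, we have not found the exact value of $\rho_n(\p)$ outside the ranges of Theorems 2 and 3. Theorem 4 shows that new constraints appear there, and Theorem 5 bounds their effect. For fixed $n$ there is also a small gap between the sufficient condition $p_1\le1/(2n)$ and the counterexamples, which begin above $1/(2(n-1))$. We do not know whether (\ref{main}) holds throughout that gap.

\newpage
\begin{center}{\bf Appendix.}\end{center}

\stm{Proof of Lemma 3.} We use a standard construction of $r$ pairwise independent fair bits whose sum is at most $r/2+1$. For odd $r$, let all the bits vanish with probability $1/(r+1)$. Otherwise let a uniformly chosen set of $(r+1)/2$ bits equal 1. Each bit has mean $1/2$, and the product of any two has mean $1/4$. For even $r$, construct $r+1$ bits and discard one.

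We now change the vector $(h_u)$ in finitely many random steps. Coordinates equal to zero are left alone. First, independently for each $u$, round $h_u$ to one of the two adjacent powers of $1/2$, keeping its mean. A power of $1/2$ is left unchanged. The new values are at most $1/2$, and their sum is at most $2\sum_uh_u$.

Next, go through the levels $2^{-i}$, from the smallest one present up to $1/2$. If $r\ge1$ coordinates currently equal $2^{-i}$, generate $r$ fresh bits as above. Replace each of these coordinates by $2^{1-i}$ if its bit is 1, and by 0 otherwise. This increases the sum by at most $2^{1-i}$.

At the end every coordinate is 0 or 1. Call these values $B_u$. The total increase over the finitely many levels is less than $\sum_{i\ge1}2^{1-i}=2$, which gives the stated bound. Conditionally on the past, each step preserves the mean of every coordinate and the mean of the product of any two distinct coordinates. Hence $\E B_u=h_u$, and $\E B_uB_v=h_uh_v$ for $u\ne v$. $\Box$

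\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto. Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572, 2026.
\bibitem{CR} G. Chauvet and A. Ruiz-Gazen. A comparison of pivotal sampling and unequal probability sampling with replacement. \emph{Statist. Probab. Lett.} 121:1--5, 2017.
\bibitem{CL} C.-S. Cheng and K.-C. Li. A minimax approach to sample surveys. \emph{Ann. Statist.} 11:552--563, 1983.
\bibitem{DP} C. Delorme and S. Poljak. Combinatorial properties and the complexity of a max-cut approximation. \emph{European J. Combin.} 14:313--333, 1993.
\bibitem{DT} J.-C. Deville and Y. Till\'e. Unequal probability sampling without replacement through a splitting method. \emph{Biometrika} 85:89--101, 1998.
\bibitem{FHY} A. Frigessi, C.-R. Hwang and L. Younes. Optimal spectral structure of reversible stochastic matrices, Monte Carlo methods and the simulation of Markov random fields. \emph{Ann. Appl. Probab.} 2:610--628, 1992.
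\bibitem{G81} S. Gabler. A comparison of Sampford's sampling procedure versus unequal probability sampling with replacement. \emph{Biometrika} 68:725--727, 1981.
\bibitem{G84} S. Gabler. On unequal probability sampling: sufficient conditions for the superiority of sampling without replacement. \emph{Biometrika} 71:171--175, 1984.
\bibitem{HH} M. H. Hansen and W. N. Hurwitz. On the theory of sampling from finite populations. \emph{Ann. Math. Statist.} 14:333--362, 1943.
\bibitem{HT} D. G. Horvitz and D. J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{J. Amer. Statist. Assoc.} 47:663--685, 1952.
\bibitem{Mid} H. Midzuno. On the sampling system with probability proportionate to sum of sizes. \emph{Ann. Inst. Statist. Math.} 3:99--107, 1952.
\bibitem{NT} D. Q. Naiman and F. Torcaso. To replace or not to replace in finite population sampling. arXiv:1606.01782, 2016.
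\bibitem{Q} L. Qualit\'e. A comparison of conditional Poisson sampling versus unequal probability sampling with replacement. \emph{J. Statist. Plann. Inference} 138:1428--1432, 2008.
\bibitem{RHC} J. N. K. Rao, H. O. Hartley and W. G. Cochran. On a simple procedure of unequal probability sampling without replacement. \emph{J. Roy. Statist. Soc. Ser. B} 24:482--491, 1962.
\bibitem{Sen} S. Sengupta. On Chao's unequal probability sampling plan. \emph{Biometrika} 76:192--196, 1989.
\bibitem{Sinha} B. K. Sinha. On sampling schemes to realize preassigned sets of inclusion probabilities of first two orders. \emph{Calcutta Statist. Assoc. Bull.} 22:89--110, 1973.
\end{thebibliography}

\end{document}
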